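\documentclass[a4paper]{article}
\usepackage[margin=35mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{On the regularity of personal equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the optimal H\"older exponent of personal equilibria, as functions of the past, under the market and utility hypotheses of Carassus and R\'asonyi. If price increments are $\chi$-H\"older and the gain-loss function is concave and Lipschitz with a $\beta$-H\"older derivative ($\beta=0$ allows kinks), the exponent at time $t$ is $\chi((1+\beta)/2)^{t-1}$. When the gain-loss function has a kink at the origin, there is a linear market in which every equilibrium loses exactly half of its exponent at each date. For piecewise linear gain-loss functions, a geometric loss also occurs in a market with uniformly distributed shocks.
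\end{abstract}

\section{Introduction}

In prospect theory \cite{kt}, outcomes are judged as gains or losses, and losses weigh more: the gain-loss function has a kink at the origin. K\H{o}szegi and Rabin \cite{kr06,kr07} took the agent's own expectations as the reference point. They called a plan a \emph{personal equilibrium} if it is optimal against an independent copy of its outcome. For piecewise linear gain-loss functions, equilibrium portfolios are described in \cite{gm1} for one-step markets and in \cite{gm2} for complete markets.

The closest earlier work is \cite{cr}, where Carassus and R\'asonyi prove existence in multistep incomplete markets for a class of smooth gain-loss functions. Their proof rests on a regularity estimate. If price increments are $\chi$-H\"older functions of the driving factors and the horizon is $T$, then the optimal position at time $t$ is H\"older with exponent $\chi/2^{T-t+1}$. Kinks are left open in \cite{cr}.

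Do geometrically small exponents belong to the proof, or to the equilibria? The answer depends on the smoothness of the gain-loss function. Keep the market and utility hypotheses of \cite{cr}. Let the gain-loss function be concave, nondecreasing and Lipschitz, with a $\beta$-H\"older derivative, where $\beta=0$ imposes nothing. We show that the best exponent valid at time $t\geq2$ is
\[
\chi\Big(\frac{1+\beta}{2}\Big)^{t-1}.
\]
In the setting of \cite{cr} we have $\beta=1$, so nothing is lost. For $\beta<1$ the loss is real, and it accumulates forwards from time $0$ rather than backwards from $T$. With a kink at the origin, we exhibit a market where changing the first price by $\delta$, and no other price increment, can change the position at time $t$ by a multiple of $\delta^{1/2^{t-1}}$. This holds for \emph{every} personal equilibrium. In particular, for $T\geq3$ the compact sets of strategies used in \cite{cr} may contain no equilibrium.

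The lower bound uses the equilibrium property. Each atom of the investor's terminal wealth creates a singularity of the utility that is being maximized. We find scenarios in which wealth moves back and forth between two such atoms, and each visit amplifies the perturbation.

That example has shocks which vanish with positive probability, and one might expect shocks with a density to remove the effect. They need not. In a market with uniform shocks, the investor's refusal to trade creates an atom. For kinked gain-loss functions that are regular on both half-lines, the factor $1/2$ is then replaced by one arbitrarily close to $2/3$, provided that nonzero drifts are rare enough.

For a single strongly concave problem, square-root stability of the maximizer is classical, see \cite[Section 4.4]{bs}; Proposition \ref{stab} below is a variant of it. Conditions for Lipschitz or differentiable policies in deterministic dynamic programming are given in \cite{mon,santos}, and stability estimates for multistage stochastic programs in \cite{ycx}. Exponents of the form $2^{-d}$ also arise in error bounds for matrix inequalities \cite{sturm}. We know of no earlier example showing that such square roots accumulate over time for optimal portfolios.

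The results are stated in Section \ref{sec2} and proved in Section \ref{sec3}. Routine lemmas are collected in Section \ref{sec4}.

\section{Model assumptions and results}\label{sec2}

For a concave function $v$, we write $v'_-\geq v'_+$ for its one-sided derivatives. The elements of $[v'_+(x),v'_-(x)]$ are its supergradients at $x$. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp A'$ means $cA'\leq A\leq CA'$.

\subsection{Hypotheses on the financial market model}

Let $\varepsilon_1,\ldots,\varepsilon_T$ be independent, bounded, $\R^m$-valued random variables. Put $\varepsilon^t:=(\varepsilon_1,\ldots,\varepsilon_t)$ and let $\cS_t$ be its compact support; $\cS_0$ is a single point.

\begin{assumption}\label{market}
The price increments are $\Delta S_t=f_t(\varepsilon^t)$. There are $C_f>0$ and $\chi,\alpha\in(0,1]$ such that, for $1\leq t\leq T$, $e,\bar e\in\cS_t$ and $o\in\cS_{t-1}$,
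\begin{gather}
|f_t(e)|\leq C_f,\qquad |f_t(e)-f_t(\bar e)|\leq C_f|e-\bar e|^\chi,\nonumber\\
\P[f_t(o,\varepsilon_t)\geq\alpha]\geq\alpha,\qquad \P[f_t(o,\varepsilon_t)\leq-\alpha]\geq\alpha.\label{na}
\end{gather}
\end{assumption}

These are the market hypotheses of \cite{cr}, imposed on the supports only. Our two examples have the form
\begin{equation}\label{linear}
\Delta S_t=\mu_{t-1}+\xi_t,\qquad \mu_0:=0,
\end{equation}
where the factors $\varepsilon_t=(\xi_t,\mu_t)$ are i.i.d.\ with independent coordinates. Thus $\mu_{t-1}$ is a drift announced one period ahead, and $\xi_t$ is a shock.

\begin{example}[Stale prices]\label{ex1}
Fix $0<a<1$. The shock $\xi_t$ is $0$ with probability $1/2$, and otherwise uniform on $[-a,1]$. The drift satisfies $\P[\mu_t=0]=1/2$ and $\P[\mu_t=a2^{-n}]=2^{-n-1}$, $n\geq1$.
\end{example}

\begin{example}[Uniform shocks]\label{ex2}
Fix $0<b<1$ and $0<q\leq1/2$. The shock $\xi_t$ is uniform on $[-1,1]$. The drift $\mu_t$ is $0$ with probability $1-q$, and otherwise uniform on $[0,b]$.
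\end{example}

Both examples satisfy Assumption \ref{market} with $\chi=1$. Truncating each coordinate at the ends of its range extends the $f_t$ to the whole space, as \cite{cr} requires.

A strategy is a sequence $\phi_t=\varphi_t(\varepsilon^{t-1})$, $1\leq t\leq T$, with Borel functions $\varphi_t$. For a fixed initial capital $x_0\in\R$, its wealth is $W_t(\phi):=x_0+\sum_{s\leq t}\phi_s\Delta S_s$. At most one choice of $\varphi_t$ is continuous on $\cS_{t-1}$, and all regularity statements refer to that choice. Sets of full measure are dense in $\cS_{t-1}$, so a H\"older estimate that fails for it cannot be rescued by discarding a null set.

\subsection{Hypotheses on the investor's preferences}

\begin{assumption}\label{pref}
\begin{enumerate}
\item $U:\R\to\R$ is $C^2$, with $U'>0$, $U''<0$ and $U\leq C_U$ for some $C_U>0$.
\item $\nu:\R\to\R$ is concave, nondecreasing and $k$-Lipschitz, with $\nu(0)=0$.
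\item There are $\beta\in[0,1]$ and $C_\nu>0$ such that
\begin{equation}\label{beta}
\nu'_-(x)-\nu'_+(y)\leq C_\nu(y-x)^\beta,\qquad x<y.
\end{equation}
\end{enumerate}
\end{assumption}

Condition \eqref{beta} is automatic for $\beta=0$. For $\beta>0$ it says that $\nu'$ exists and is $\beta$-H\"older. We set
\[
\rho:=\frac{1+\beta}{2},\qquad \Lambda:=\sup_{x\in\R}\frac{1+\nu'_-(x)}{1+\nu'_+(x)}\in[1,1+k].
\]
For the lower bounds we need $\beta$ to be the true order of smoothness at the origin:
\begin{equation}\label{sing}
\liminf_{r\downarrow0}\,r^{-\beta}\big(\nu'_-(0)-\nu'_-(r)\big)>0.
\end{equation}

\begin{remark}
The preferences of \cite{cr} satisfy Assumption \ref{pref} with $\beta=1$. For $\beta=0$, condition \eqref{sing} means $\nu'_-(0)>\nu'_+(0)$, which is the loss aversion axiom A4 of \cite{kr06}. It holds for the usual choice $\nu_0(x)=\alpha_2x^+-\alpha_1x^-$, $0<\alpha_2<\alpha_1$, where $\Lambda=(1+\alpha_1)/(1+\alpha_2)$. For $0<\beta<1$, both \eqref{beta} and \eqref{sing} hold when $\nu'(x)=k\exp(-(x^+)^\beta)$.
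\end{remark}

\subsection{Personal equilibrium}

Let $\Phi$ be the set of strategies with $\E|U(W_T(\phi))|<\infty$. For $\phi\in\Phi$, let $B(\phi)$ have the law of $W_T(\phi)$ and be independent of $\varepsilon^T$. Define
\[
J(\psi,\phi):=\E\Big[U(W_T(\psi))+\nu\big(U(W_T(\psi))-U(B(\phi))\big)\Big],\qquad\psi,\phi\in\Phi.
\]
When $\nu$ is bounded above, as in \cite{cr}, strategies outside $\Phi$ have value $-\infty$, so excluding them changes nothing.

\begin{definition}
We call $\phi\in\Phi$ a \emph{personal equilibrium} if $J(\psi,\phi)\leq J(\phi,\phi)$ for all $\psi\in\Phi$. It is \emph{preferred} if it maximizes $J(\phi,\phi)$ among personal equilibria.
\end{definition}

We begin with the upper bound. Existence is included so that the statements about every equilibrium are not vacuous.

\begin{theorem}\label{upper}
Under Assumptions \ref{market} and \ref{pref}, a preferred personal equilibrium exists. There is $C$ such that every personal equilibrium satisfies
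\begin{equation}\label{holder}
|\varphi_t(e)|\leq C,\qquad|\varphi_t(e)-\varphi_t(\bar e)|\leq C|e-\bar e|^{\chi\rho^{t-1}},\qquad e,\bar e\in\cS_{t-1},\ 1\leq t\leq T.
\end{equation}
\end{theorem}

Our main result is the matching lower bound. For $e\in\cS_{T-1}$, we let $\varphi_t(e)$ denote the value of $\varphi_t$ at the first $t-1$ factors of $e$.

\begin{theorem}\label{lower}
Let Assumption \ref{pref} and \eqref{sing} hold with $0\leq\beta<1$. Consider Example \ref{ex1} with $a^2\Lambda<1$, any $T\geq2$ and any $x_0$. For every personal equilibrium there is $c>0$ with the following property. For all small $\delta>0$ there are scenarios $e,\bar e\in\cS_{T-1}$ that differ only in the first shock, and there by $\delta$, such that
\[
|\varphi_t(e)-\varphi_t(\bar e)|\geq c\,\delta^{\rho^{t-1}},\qquad2\leq t\leq T.
\]
\end{theorem}

For instance, the single market with $a=1/2$ serves all such investors with $\Lambda<4$.

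\begin{corollary}\label{sharp}
Let Assumption \ref{pref} hold, and if $\beta<1$ assume \eqref{sing}. For all $T\geq2$ and $\chi\in(0,1]$, there is a market satisfying Assumption \ref{market} in which no personal equilibrium has, at any date $2\leq t\leq T$, a H\"older exponent larger than $\chi\rho^{t-1}$.
\end{corollary}

\begin{remark}
Schauder's theorem is applied in \cite{cr} to sets $\Phi_M$ of strategies whose last position is $\chi/2$-H\"older. If $\rho^{T-1}<1/2$, then in the market of Corollary \ref{sharp} no $\Phi_M$ contains an equilibrium. This occurs for $T\geq3$ when $\beta=0$, and for large $T$ whenever $\beta<1$.
\end{remark}

\begin{remark}
In the setting of Theorem \ref{lower}, suppose that a strategy $\psi$ uses $\xi_1$ only through $\lfloor\xi_1/\delta\rfloor$. Then $\|\psi_t-\phi_t\|_{L^\infty}\geq c\,\delta^{\rho^{t-1}}/6$ for $t\geq2$ and small $\delta$. Indeed, the segment $[e,\bar e]$ lies in the closures of two cells of the grid. So $\varphi_t$ varies by more than $c\,\delta^{\rho^{t-1}}/3$ inside one cell, and by continuity it does so with positive probability. With a kink, the number of digits of the first price needed for uniform accuracy $\eta$ at time $t$ is therefore at least of order $2^{t-1}\log(1/\eta)$ as $\eta\to0$.

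These bounds concern the worst scenario. If the first factor is changed by $\delta$ and the others are left random, Proposition \ref{stab} shows that each position changes by at most $C\delta^{\chi\rho}$ in $L^2$.
\end{remark}

The last result concerns shocks with a bounded density. It covers $\nu_0$.

\begin{theorem}\label{uniform}
Let Assumption \ref{pref} hold. Suppose that $\nu'_-(0)>\nu'_+(0)$, and that $\nu'$ exists and is Lipschitz on each of $(-\infty,0)$ and $(0,\infty)$. Consider Example \ref{ex2} with $T\geq3$ and $(1+b)^2>\Lambda(1-b)^2$.
\begin{enumerate}
\item For every personal equilibrium and $2\leq t\leq T$, the function $\varphi_t$ is H\"older with exponent $(2/3)^{t-2}$.
\item For each $\sigma\in(2/3,1)$ there is $q_0=q_0(U,\nu,x_0,T,b,\sigma)>0$ such that the following holds for $q\leq q_0$. Every personal equilibrium has two scenarios $e,\bar e$ for each small $\delta>0$, differing only in the second shock, and there by $\delta$, such that
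\[
|\varphi_t(e)-\varphi_t(\bar e)|\geq c\,\delta^{\sigma^{t-2}},\qquad3\leq t\leq T,
\]
where $c>0$ does not depend on $\delta$.
\end{enumerate}
\end{theorem}

We have not determined the exact exponent in Example \ref{ex2} for a fixed $q$.

\section{Proofs}\label{sec3}

\subsection{Dynamic programming}

Let $\cN$ be the set of concave, nondecreasing, $k$-Lipschitz functions $N:\R\to\R$ that vanish at $0$ and satisfy \eqref{beta}. It is convex, and compact for locally uniform convergence, see Lemma \ref{compact}. For $N\in\cN$ put $g_N:=U+N\circ U$. For $\phi\in\Phi$, the function
\[
N_\phi(y):=\E\big[\nu(y-U(B(\phi)))-\nu(-U(B(\phi)))\big]
\]
belongs to $\cN$. By independence, $J(\psi,\phi)-\E[g_{N_\phi}(W_T(\psi))]$ does not depend on $\psi$.

Fix $N\in\cN$ and write $g=g_N$. Define $V_T(e,x):=g(x)$ and, for $o\in\cS_{t-1}$,
\[
\Gamma_t(o,x,h):=\E\big[V_t\big(o,\varepsilon_t,x+hf_t(o,\varepsilon_t)\big)\big],\qquad V_{t-1}(o,x):=\sup_{h\in\R}\Gamma_t(o,x,h).
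\]
The next lemma is standard, see \cite{rs,cr07,cr}. We prove it in Section \ref{sec4}.

\begin{lemma}\label{dp}
Each $V_t$ is strictly concave and strictly increasing in $x$. The supremum above is attained at a unique point $h_t(o,x)$. Both $V_t$ and $h_t$ are jointly continuous in $N$, the history and $x$. For $|x|\leq A$, the functions $h_t$, $V_t$ and $(V_t)'_\pm$ have bounds depending only on $A,U,k,\alpha,T$.

From any date, history and wealth, the feedback rule $(h_t)$ gives the a.s.\ unique strategy maximizing the expectation of $g$ at terminal wealth.
\end{lemma}

We write $\phi^N$ for this strategy started at time $0$ from $x_0$. Its positions and wealth are given by
\begin{equation}\label{feed}
w_0=x_0,\qquad\varphi_t=h_t(e^{t-1},w_{t-1}),\qquad w_t=w_{t-1}+\varphi_tf_t(e^t).
\end{equation}

The following estimate compares two entire continuation strategies. This is why nothing is lost in the backward recursion.

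\begin{proposition}\label{stab}
Let $o,\bar o\in\cS_{t-1}$, $|x|,|\bar x|\leq A$ and $d:=|o-\bar o|^\chi+|x-\bar x|$. Let $(\psi_s)_{s\geq t}$ and $(\bar\psi_s)_{s\geq t}$ be the optimal strategies started from $(o,x)$ and $(\bar o,\bar x)$, both driven by $\varepsilon_t,\ldots,\varepsilon_T$. Then $\sum_s\E(\bar\psi_s-\psi_s)^2\leq Cd^{2\rho}$, with $C$ independent of $N$. In particular,
\begin{equation}\label{hstab}
|h_t(o,x)-h_t(\bar o,\bar x)|\leq Cd^{\rho}.
\end{equation}
\end{proposition}

\begin{proof}
Both strategies are bounded, so we may assume $0<d\leq1$. Let $F_s:=f_s(o,\varepsilon_t,\ldots,\varepsilon_s)$ and define $\bar F_s$ likewise, so that $|F_s-\bar F_s|\leq C_fd$. Let $X,\bar X$ be the two terminal wealths, and put
\[
\Delta_s:=\bar\psi_s-\psi_s,\quad\|\Delta\|^2:=\sum_s\E\Delta_s^2,\quad D:=\sum_s\Delta_sF_s,\quad\bar D:=\sum_s\Delta_s\bar F_s.
\]
Then $|\bar X-X-D|\leq C_1d$ for some constant $C_1$.

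By optimality, the right derivatives at $r=0$ of $\E g(X+rD)$ and $\E g(\bar X-r\bar D)$ are nonpositive. Hence $\E[ZD]\leq0\leq\E[\bar Z\bar D]$, where $Z$ and $\bar Z$ are the appropriate one-sided derivatives of $g$ at $X$ and $\bar X$. These are bounded, so
\begin{equation}\label{foc}
\E[(Z-\bar Z)D]\leq\E[\bar Z(\bar D-D)]\leq Cd\|\Delta\|.
\end{equation}

Since $g-U$ is concave and $X,\bar X$ are bounded, $(Z-\bar Z)(\bar X-X)\geq\ell(\bar X-X)^2$ for some constant $\ell>0$. If $|D|\geq2C_1d$, then $(\bar X-X)/D\geq1/2$, and so $(Z-\bar Z)D\geq\ell D^2/2$. Otherwise $|\bar X-X|\leq3C_1d$, and $|Z-\bar Z|\leq Cd^\beta$ by \eqref{beta} for $N$. In both cases,
\begin{equation}\label{point}
(Z-\bar Z)D\geq\frac\ell2D^2-Cd^{1+\beta}1_{\{|D|<2C_1d\}}.
\end{equation}
Lemma \ref{coerc} gives $\E D^2\geq c\|\Delta\|^2$. So \eqref{foc} and \eqref{point} yield $\|\Delta\|^2\leq Cd\|\Delta\|+Cd^{1+\beta}$, whence $\|\Delta\|\leq Cd^\rho$. Finally, $\Delta_t=h_t(\bar o,\bar x)-h_t(o,x)$ is deterministic.
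\end{proof}

\subsection{Fixed point theorem, and the upper bound}

As in \cite{cr}, we use Schauder's theorem and the continuity of optimal strategies with respect to preferences, an idea from \cite{cr07}. We take the fixed point in $\cN$ rather than in a set of strategies.

\begin{proof}[Proof of Theorem \ref{upper}]
By Lemma \ref{dp} and \eqref{feed}, the terminal wealth of $\phi^N$ is jointly continuous on the compact set $\cN\times\cS_T$. Therefore the map $N\mapsto N_{\phi^N}$ of $\cN$ into itself is continuous, and so is $N\mapsto J(\phi^N,\phi^N)$. By Lemma \ref{compact}, the first map has a nonempty compact set of fixed points.

By uniqueness of optimizers, the personal equilibria are exactly the strategies $\phi^N$ with $N$ in this set. Maximizing $J(\phi^N,\phi^N)$ over it gives a preferred one.

It remains to prove \eqref{holder} for $\phi^N$, uniformly in $N$. Positions and wealths are uniformly bounded, so we may assume $d:=|e-\bar e|^\chi\leq1$. Bars refer to the scenario $\bar e$. We have $\varphi_1=\bar\varphi_1$ and $|w_1-\bar w_1|\leq Cd$. For $t\geq2$, by \eqref{hstab} and \eqref{feed},
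\begin{align*}
|\varphi_t-\bar\varphi_t|&\leq C(d+|w_{t-1}-\bar w_{t-1}|)^\rho,\\
|w_t-\bar w_t|&\leq|w_{t-1}-\bar w_{t-1}|+C|\varphi_t-\bar\varphi_t|+Cd.
\end{align*}
By induction, both differences are at most $Cd^{\rho^{t-1}}$.
\end{proof}

\subsection{Singularities of the value functions}

From now on, $\phi$ is an arbitrary personal equilibrium, $W_t:=W_t(\phi)$, $B:=B(\phi)$, and $g,V_t,h_t$ are built from $N_\phi$. Thus $\phi$ is given by \eqref{feed}.

In a market of the form \eqref{linear}, $V_{t-1}$, $\Gamma_t$ and $h_t$ depend on the history only through the last drift $\mu$, which is $0$ for $t=1$. Setting $v_t(x):=\E[V_t(\mu_t,x)]$, we have $v_T=g$ and
\[
\Gamma_t(\mu,x,h)=\E\big[v_t\big(x+h(\mu+\xi_t)\big)\big].
\]

\begin{lemma}\label{inherit}
\begin{enumerate}
\item Under Assumptions \ref{market} and \ref{pref}, $0<(V_t)'_+\leq(V_t)'_-\leq\Lambda(V_t)'_+$. In the markets \eqref{linear}, the same holds for $v_t$.
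\item In Examples \ref{ex1} and \ref{ex2}, for all $y\in\R$ and $1\leq t\leq T$, the function
\[
x\mapsto v_t(x)-4^{-T}\Big(U(x)+\P[W_T=y]\,\nu\big(U(x)-U(y)\big)\Big)
\]
is concave. In Example \ref{ex2}, moreover, $h_t\geq0$, $h_t(0,\cdot)=0$ and $V_{t-1}(0,\cdot)=v_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim holds for $t=T$, because $g'_\pm(x)=U'(x)\,\E[1+\nu'_\pm(U(x)-U(B))]$. The inequalities are preserved by taking expectations, so they pass from $V_t$ to $G:=\Gamma_t(o,\cdot,h_t(o,x))$. Now $G\leq V_{t-1}(o,\cdot)$ with equality at $x$. Hence, at $x$,
\begin{equation}\label{env}
G'_+\leq(V_{t-1})'_+\leq(V_{t-1})'_-\leq G'_-,
\end{equation}
and the first claim follows by backward induction.

In Example \ref{ex1},
\[
V_{t-1}(0,x)-\frac12v_t(x)=\sup_h\frac1{2(1+a)}\int_{-a}^1v_t(x+hz)\,dz
\]
is concave in $x$. In Example \ref{ex2}, Jensen's inequality gives $\Gamma_t(\mu,x,h)<v_t(x+h\mu)$ for $h\neq0$, which proves the three assertions made about that example. In both cases $\P[\mu_{t-1}=0]\geq1/2$, so $v_{t-1}-v_t/4$ is concave for $2\leq t\leq T$. Therefore $v_t-4^{-T}g$ is concave. To conclude, note that $g-U$ is, up to a constant, the average of the concave functions $\nu(U(\cdot)-U(y))$ under the law of $W_T$.
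\end{proof}

\subsection{The market with stale prices}

\begin{proof}[Proof of Theorem \ref{lower}]
Constants may depend on the equilibrium, but not on $\delta$.

\smallskip\noindent\textbf{Positions are positive.}
Since $\mu\geq0$, Lemma \ref{inherit} shows that the right derivative of $\Gamma_t(\mu,x,\cdot)$ at $0$ is at least
\[
(v_t)'_+(x)\big(\E\xi_t^+-\Lambda\E\xi_t^-\big)=(v_t)'_+(x)\,\frac{1-a^2\Lambda}{4(1+a)}>0.
\]
So $h_t>0$. By compactness, there are constants with $0<h_*\leq h_t(\mu,x)\leq h^*$ for all $t$, all drifts $\mu$ in the support and all $x\in I:=[x_0-2,x_0+2]$.

\smallskip\noindent\textbf{Two atoms.}
With positive probability all shocks and drifts vanish, so $y_0:=x_0$ is an atom of $W_T$. With positive probability $\mu_1=\eta:=a2^{-n}$ while all other shocks and drifts vanish, so $y_1:=x_0+\eta h_2(\eta,x_0)$ is another atom. Fix $n$ so large that
\[
0<y_1-y_0<\min\{1,ah_*/2\}.
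\]
Put $y_s:=y_0$ for even $s$ and $y_s:=y_1$ for odd $s$. For $y\in\{y_0,y_1\}$ and small $r>0$, Lemma \ref{inherit} and \eqref{sing} give
\begin{equation}\label{drop}
(v_t)'_-(y)-(v_t)'_-(y+r)\geq c\,U'(y)\Big(\nu'_-(0)-\nu'_-\big(U(y+r)-U(y)\big)\Big)\geq c\,r^\beta.
\end{equation}

\smallskip\noindent\textbf{Amplification in one step.}
Let $Y_t(\mu,x):=x+\mu h_t(\mu,x)$ be the next wealth when the shock vanishes. Take $t\geq2$, a drift $\mu>0$, $y\in\{y_0,y_1\}$ and $x,\bar x\in I$ such that
\begin{equation}\label{centre}
Y_t(\mu,x)+Y_t(\mu,\bar x)=2y.
\end{equation}
Write $d:=|x-\bar x|$ and $H:=|h_t(\mu,x)-h_t(\mu,\bar x)|$. We claim that, for small $d>0$,
\begin{equation}\label{amp}
H\geq\min\Big\{\frac d{2\mu},\ c\mu d^\beta-d\Big\}.
\end{equation}

Let $P$ be a primitive of $v_t$. For $h>0$ we have $2\Gamma_t(\mu,x,h)=v_t(x+h\mu)+G(x,h)$, where
\[
G(x,h):=\frac{P(x+h(\mu+1))-P(x+h(\mu-a))}{(1+a)h}.
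\]
As $v_t$ is locally Lipschitz, $\partial_hG$ is Lipschitz on $I\times[h_*,h^*]$, uniformly in $\mu$. The first order condition at $x$ reads $\mu p+\partial_hG(x,h_t(\mu,x))=0$, for some supergradient $p$ of $v_t$ at $Y_t(\mu,x)$. Subtracting the same condition at $\bar x$, with supergradient $\bar p$, we get
\[
\mu|p-\bar p|\leq C(d+H).
\]
If $\mu H\geq d/2$, then \eqref{amp} holds. Otherwise the two values of $Y_t$ are at least $d/2$ apart. By \eqref{centre}, one is at most $y-d/4$ and the other is at least $y+d/4$. Then \eqref{drop} gives $|p-\bar p|\geq cd^\beta$, and \eqref{amp} follows again.

\smallskip\noindent\textbf{Construction of the scenarios.}
Let $\delta\downarrow0$ and put $d_s:=\delta^{\rho^{s-1}}$. As $\rho<1$, we have $d_s\to0$ and $d_s=o(d_{s+1})$. Set $\eta_0:=0$. For $1\leq s\leq T-1$, choose $\eta_s\in\{a2^{-n}:n\geq1\}$ with $\eta_s\leq d_s^{1-\rho}<2\eta_s$.

Both scenarios will have drifts $\eta_s$. Their shocks will be $z_1,z_2,\ldots,z_{T-1}$ and $z_1+\delta,z_2,\ldots,z_{T-1}$, with $z_s\in[-a/2,a/2]$. Write $w_s,\varphi_s$ and $\bar w_s,\bar\varphi_s$ for the wealths and positions along them. We choose $z_s$ recursively so that, for $1\leq s\leq T-1$,
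\begin{equation}\label{induct}
w_s,\bar w_s\to y_s,\qquad|\bar w_s-w_s|\asymp d_s,\qquad|\bar\varphi_{s+1}-\varphi_{s+1}|\asymp d_{s+1}.
\end{equation}

Suppose that $z_1,\ldots,z_{s-1}$ have been chosen; for $s=1$, recall that $w_0=\bar w_0=y_0$. By continuity, $\varphi_s$ and $\bar\varphi_s$ tend to $h:=h_s(0,y_{s-1})\geq h_*$. Regard $w_s$, $\bar w_s$, $Y_{s+1}(\eta_s,w_s)$ and $Y_{s+1}(\eta_s,\bar w_s)$ as continuous functions of $z_s=z\in[-a/2,a/2]$. All four converge uniformly to $y_{s-1}+hz$. This affine function equals $y_s$ at
\[
z^*:=(y_s-y_{s-1})/h,\qquad0<|z^*|<a/2.
\]
For small $\delta$, the intermediate value theorem therefore provides $z_s$ such that
\[
Y_{s+1}(\eta_s,w_s)+Y_{s+1}(\eta_s,\bar w_s)=2y_s.
\]
Necessarily $z_s\to z^*$, so $w_s,\bar w_s\to y_s$.

For $s=1$ we have $\bar w_1-w_1=\varphi_1\delta\asymp d_1$. For $s>1$,
\[
\bar w_s-w_s=(\bar w_{s-1}-w_{s-1})+(\bar\varphi_s-\varphi_s)(\eta_{s-1}+z_s).
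\]
The first term is $o(d_s)$ and $\eta_{s-1}+z_s\to z^*\neq0$, so $|\bar w_s-w_s|\asymp d_s$.

Now apply \eqref{amp} with $t=s+1$, $d\asymp d_s$ and $\mu=\eta_s\asymp d_s^{1-\rho}$. Since $1-\rho+\beta=\rho$, both terms in the minimum are of order $d_s^\rho=d_{s+1}$. The reverse inequality is \eqref{hstab}, applied with a common history, since $h_{s+1}$ depends on the history only through $\eta_s$. This proves \eqref{induct} and the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{sharp}]
Let $\beta<1$. Take Example \ref{ex1} with $a^2\Lambda<1$, and change only its first step, to $\Delta S_1=\xi_1+\tau^\chi$. Here $\tau$ is an additional independent factor revealed at time $1$. It is $0$ with probability $1/2$, and otherwise uniform on $[0,1]$. Assumption \ref{market} holds with exponent $\chi$.

The recursion for $v_t$, $t\geq1$, and $h_t$, $t\geq2$, is unchanged, so Lemma \ref{inherit} still applies. The first position is still positive, because $\tau\geq0$. The two atoms are obtained as before, on $\{\tau=0\}$. We may thus repeat the preceding proof, giving both scenarios the first shock $z_1$ and taking $\tau=0$ and $\tau=\delta^{1/\chi}$. The scenarios are then at distance $\delta^{1/\chi}$, and the positions at time $t$ differ by at least $c\delta^{\rho^{t-1}}$.

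Let $\beta=1$. Take $\Delta S_t=(1+\tau_{t-1}^\chi)\xi_t$ with $\tau_0=0$, where all variables are independent, $\xi_t$ is uniform on $[-1/2,1]$ and $\tau_t$ is uniform on $[0,1]$. Rescaling $h$ shows, by backward induction, that $V_t$ does not depend on the history and that $h_t=h_t^0(x)/(1+\tau_{t-1}^\chi)$. Here $h_t^0>0$, because $\E\xi_t>0$ and $V_t'>0$ exists by Lemma \ref{inherit} with $\Lambda=1$. Moving $\tau_{t-1}$ from $0$ to $\delta$ leaves $W_{t-1}$ unchanged, and changes the position at time $t$ by order $\delta^\chi$.
\end{proof}

\subsection{The market with uniform shocks}

The hypotheses of Theorem \ref{uniform} are in force in this subsection. Translating $U$, we assume $x_0=0$. Condition \eqref{na} holds with $\alpha=(1-b)/3$, so the bounds of Lemma \ref{dp} do not depend on $q$. All constants below are independent of $q$ and of the equilibrium. We have
\[
\Gamma_t(\mu,x,h)=\frac12\int_{\mu-1}^{\mu+1}v_t(x+hu)\,du.
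\]

\begin{proof}[Proof of the first part of Theorem \ref{uniform}]
By Lemma \ref{inherit}, $v_t$ is strongly concave on bounded intervals. Let $x,\bar x$ be bounded, with $0<d:=|x-\bar x|\leq1$ and $H:=|h_t(\mu,x)-h_t(\mu,\bar x)|>0$. Apply the argument of Proposition \ref{stab}, with $\beta=0$, to the one-step problem with utility $v_t$ and increment $\mu+\xi_t$. Here $D=\bar D$ and $C_1=1$, so \eqref{foc} and \eqref{point} give
\[
cH^2\leq Cd\;\P\big[H|\mu+\xi_t|<2d\big]\leq Cd^2/H.
\]
Thus $H\leq Cd^{2/3}$.

Next, $\Gamma_t(\mu,x,h)-\Gamma_t(\bar\mu,x,h)$ consists of integrals over two intervals of length $|\mu-\bar\mu|$. It is therefore $C|\mu-\bar\mu|$-Lipschitz in $h$ on bounded sets. Each $\Gamma_t(\mu,x,\cdot)$ is strongly concave there. Comparing the values at the two maximizers gives $|h_t(\mu,x)-h_t(\bar\mu,x)|\leq C|\mu-\bar\mu|$.

Since $\varphi_1=0$ and $w_1=0$, the functions $\varphi_2$ and $w_2$ are Lipschitz. The induction in the proof of Theorem \ref{upper} now applies from $t=3$ on, with $2/3$ in place of $\rho$.
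\end{proof}

For the second part we need the behaviour of $v_t$ near $0$. For a concave function $v$, define its tangent cone at $0$ and the remainder by
\[
v^\circ(x):=v'_+(0)x^+-v'_-(0)x^-,\qquad R[v](r):=\max_{|x|\leq r}\big(v(0)+v^\circ(x)-v(x)\big).
\]
The expression being maximized is nonnegative and linear in $v$. Also $R[v](r)=o(r)$, and
\begin{equation}\label{rem}
R[v](r)\leq r\max\big\{v'_+(0)-v'_-(r),\ v'_+(-r)-v'_-(0)\big\}.
\end{equation}
In particular, every $V_t(\mu,\cdot)$ has remainder at most $Cr$ for $r\leq1$.

Put $R_t:=R[v_t]$, $p_t:=(v_t)'_+(0)$ and $\kappa_t:=(v_t)'_-(0)-p_t$. The investor does not trade when the drift vanishes, so $\P[W_T=0]\geq2^{-T}$. Lemmas \ref{dp} and \ref{inherit} then give $\kappa_t\asymp1$ and $p_t\asymp1$.

Let $K_t(\mu,x,h):=\E[v_t^\circ(x+h(\mu+\xi_t))]$. It is concave and positively homogeneous in $(x,h)$. For $h\geq0$,
\begin{equation}\label{cone}
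0\leq v_t(0)+K_t(\mu,x,h)-\Gamma_t(\mu,x,h)\leq R_t(|x|+2h).
\end{equation}
When $h>0$ and $|x|\leq(1-b)h$, we have $\E(x+h(\mu+\xi_t))^-=(h(1-\mu)-x)^2/(4h)$. In that range, therefore,
\begin{equation}\label{explicit}
K_t(\mu,x,h)=hD_t(\mu)+\Big(p_t+\frac{\kappa_t(1-\mu)}2\Big)x-\frac{\kappa_tx^2}{4h},
\end{equation}
where
\[
D_t(\mu):=p_t\mu-\frac{\kappa_t(1-\mu)^2}4=\frac{p_t(1+\mu)^2-(p_t+\kappa_t)(1-\mu)^2}4.
\]
We have $D_t'\geq p_t$ on $[0,b]$ and $D_t(0)<0$. Also $D_t(b)>0$, since $p_t+\kappa_t\leq\Lambda p_t$. So $D_t$ has a unique zero $\mu_t^*\in(0,b)$, and $|D_t(\mu)|\geq c|\mu-\mu_t^*|$. As $D_t(\mu)$ is the right derivative of $\Gamma_t(\mu,0,\cdot)$ at $0$,
\begin{equation}\label{thresh}
h_t(\mu,0)>0\iff\mu>\mu_t^*,\qquad2\leq t\leq T.
\end{equation}
This is a multistep counterpart of the participation threshold of \cite{gm1}.

The remainders $R_t$ depend on how often wealth ends close to $0$ without being $0$. That depends on how often positions are small, which in turn depends on the $R_t$. The next proposition closes this loop.

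\begin{proposition}\label{boot}
For each $\theta\in(0,1)$ there are $q_0,C>0$ such that, if $q\leq q_0$, then $R_t(r)\leq Cr^{1+\theta}$ for $0<r\leq1$ and $2\leq t\leq T$.
\end{proposition}

\begin{proof}
Fix $\iota\in(0,1)$ and put $\omega(r):=(r+\iota)^\theta$, so that $\omega(sr)\leq s^\theta\omega(r)$ for $s\geq1$. Constants may depend on $\theta$, but not on $\iota$. Let $\zeta$ be uniform on $[0,b]$, let $H_t:=h_t(\zeta,0)$, and define
\[
M:=\max_{2\leq t\leq T}\ \sup_{r>0}\frac{\P[0<H_t\leq r]}{\omega(r)}\leq\iota^{-\theta}<\infty.
\]

\smallskip\noindent\textbf{Wealth near zero.}
We claim that
\begin{equation}\label{small}
\P[0<|W_t|\leq r]\leq CqM\omega(r),\qquad r>0,\ 1\leq t\leq T.
\end{equation}
This is clear for $t=1$, as $W_1=0$. Let $t\geq2$. For a position $h>0$, the conditional probability of $|W_t|\leq r$ is at most $\min\{1,r/h\}$. Since $\mu_{t-1}$ is independent of $W_{t-1}$, the event $\{W_{t-1}=0\}$ contributes at most $q\,\E[\min\{1,r/H_t\};H_t>0]$ to \eqref{small}.

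If $W_{t-1}=x$ with $|x|>4r$, then $|W_t|\leq r$ requires $h\geq|x|/4$. So the event $\{W_{t-1}\neq0\}$ contributes at most $\E[\min\{1,4r/|W_{t-1}|\};W_{t-1}\neq0]$. Applying Lemma \ref{tail} to both terms proves \eqref{small} by induction.

\smallskip\noindent\textbf{The terminal remainder.}
Write $\nu(y)=\nu_1(y)-jy^+$ with $j:=\nu'_-(0)-\nu'_+(0)$. Then $\nu_1'$ is bounded and Lipschitz. Consequently
\[
g'_+(x)=\pi(x)-jU'(x)\P[B\leq x],\qquad g'_-(x)=\pi(x)-jU'(x)\P[B<x],
\]
where $\pi$ is $C$-Lipschitz on $[-1,1]$. By \eqref{rem} and \eqref{small}, for $r\leq1$,
\begin{equation}\label{terminal}
R_T(r)\leq Cr\big(r+\P[0<|B|\leq r]\big)\leq C(1+qM)\,r\omega(r).
\end{equation}

\smallskip\noindent\textbf{The backward step.}
Suppose that $R_t(r)\leq Lr\omega(r)$ for $r\leq1$, where $L\geq1$. Fix $r\leq1$ and a drift $\mu$, and write $V:=V_{t-1}(\mu,\cdot)$.

First let $\gamma:=\mu_t^*-\mu>0$. By \eqref{explicit}, $\partial_hK_t(\mu,x,h)<0$ for $h>C|x|/\sqrt\gamma$. So $\hat K(x):=\max_{h\geq0}K_t(\mu,x,h)$ is attained at some $h\leq C|x|/\sqrt\gamma$. Since $h_t\geq0$, \eqref{cone} gives, for some $C_2\geq1$,
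\[
0\leq v_t(0)+\hat K(x)-V(x)\leq R_t(C_2|x|/\sqrt\gamma).
\]
The function $\hat K$ is positively homogeneous and the right-hand side is $o(|x|)$. Hence $V(0)=v_t(0)$ and $V^\circ=\hat K$. If $C_2r/\sqrt\gamma\leq1$, it follows that
\begin{equation}\label{sub}
R[V](r)\leq CL\gamma^{-(1+\theta)/2}\,r\omega(r).
\end{equation}
Otherwise $1\leq\omega(C_2r/\sqrt\gamma)\leq C\gamma^{-\theta/2}\omega(r)$, and \eqref{sub} follows from $R[V](r)\leq Cr$.

Now let $\mu>\mu_t^*$, so that $H:=h_t(\mu,0)>0$. The function $G:=\Gamma_t(\mu,\cdot,H)$ lies below $V$ and touches it at $0$. Its derivative is
\[
G'(x)=\frac{v_t(x+H(\mu+1))-v_t(x+H(\mu-1))}{2H},
\]
which is $C/H$-Lipschitz on $[-1,1]$. By \eqref{env}, $V^\circ=G^\circ$. Hence $R[V](r)\leq R[G](r)\leq Cr^2/H$, and so
\begin{equation}\label{super}
R[V](r)\leq Cr\min\{1,r/H\}.
\end{equation}

Recall that $v_{t-1}=(1-q)v_t+q\,\E[V_{t-1}(\zeta,\cdot)]$. The bound \eqref{sub} is integrable in $\gamma$, because $\theta<1$. Lemma \ref{tail} bounds the average of \eqref{super}. We obtain
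\[
R_{t-1}(r)\leq R_t(r)+Cq(L+M)\,r\omega(r).
\]
Together with \eqref{terminal}, this gives
\begin{equation}\label{allR}
R_t(r)\leq C(1+qM)\,r\omega(r),\qquad r\leq1,\ 2\leq t\leq T.
\end{equation}

\smallskip\noindent\textbf{Closing the loop.}
Suppose that $0<h_t(\mu,0)\leq r\leq1/4$. Then $\mu>\mu_t^*$, and $\Gamma_t(\mu,0,2r)\leq\Gamma_t(\mu,0,r)$ by concavity. By \eqref{cone} and \eqref{explicit}, this implies $2rD_t(\mu)-R_t(4r)\leq rD_t(\mu)$. Therefore
\[
0<\mu-\mu_t^*\leq CR_t(4r)/r\leq C(1+qM)\omega(r).
\]
It follows that $\P[0<H_t\leq r]\leq C(1+qM)\omega(r)$. For $r>1/4$ this bound is trivial, as $\omega(r)\geq1/4$.

We have shown that $M\leq C_0(1+qM)$, where $C_0\geq1$ is independent of $q$, $\iota$ and the equilibrium. Let $q_0:=1/(2C_0)$. As $M$ is finite, $q\leq q_0$ implies $M\leq2C_0$ and $qM\leq1$. Insert this into \eqref{allR} and let $\iota\downarrow0$.
\end{proof}

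\begin{proof}[Proof of the second part of Theorem \ref{uniform}]
Choose $\theta\in(0,1)$ with $\sigma=2/(2+\theta)$, and take $q_0$ from Proposition \ref{boot}. Let $h:=c_1|x|^\sigma$, where $c_1>0$ is a small constant. For small $x\neq0$ we have $|x|\leq(1-b)h$ and $5h\leq1$. Since $D_t(\mu_t^*)=0$, \eqref{cone} and \eqref{explicit} give
\[
\Gamma_t(\mu_t^*,x,2h)-\Gamma_t(\mu_t^*,x,h)\geq\frac{\kappa_tx^2}{8h}-R_t(5h)\geq\frac{x^2}h\Big(\frac{\kappa_t}8-Cc_1^{2+\theta}\Big)>0.
\]
By concavity, for all small $x\neq0$,
\begin{equation}\label{crit}
h_t(\mu_t^*,x)\geq c_1|x|^\sigma.
\end{equation}

In both scenarios take $\xi_1=0$, $\mu_1=b$, $\mu_s=\mu_{s+1}^*$ for $2\leq s\leq T-1$, and $\xi_s=1$ for $3\leq s\leq T-1$. Let $\xi_2=-b$ in the first scenario and $\xi_2=-b+\delta$ in the second.

In the first scenario $w_2=0$. By \eqref{thresh}, wealth then stays at $0$, and $\varphi_t=0$ for all $t\geq3$. In the second, $\bar w_2=h_2(b,0)\delta>0$, and by continuity every $\bar w_s$ tends to $0$ with $\delta$. By \eqref{crit}, $\bar\varphi_t\geq c_1\bar w_{t-1}^{\,\sigma}$ for $t\geq3$. Also $\bar w_t\geq\bar\varphi_t$ for $3\leq t\leq T-1$, because the price increment is at least $1$. Induction gives $\bar\varphi_t\geq c\,\delta^{\sigma^{t-2}}$.
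\end{proof}

\section{Auxiliary results}\label{sec4}

\begin{lemma}\label{compact}
The set $\cN$ is convex, and compact for locally uniform convergence. Every continuous map of $\cN$ into itself has a fixed point.
\end{lemma}

\begin{proof}
Convexity is clear, and relative compactness follows from the Arzel\`a--Ascoli theorem. If $N_n\to N$, the one-sided derivatives of $N_n$ converge to $N'$ wherever $N$ is differentiable. So \eqref{beta} holds for $N$ at such points, and then everywhere by monotone limits. The other conditions clearly pass to the limit.

On $\cN$, locally uniform convergence is convergence in the norm $\sup_y|N(y)|/(1+y^2)$. Hence $\cN$ is a nonempty compact convex subset of a Banach space. By Schauder's theorem \cite[Theorem 5.28]{rudin}, every continuous self-map of such a set has a fixed point.
\end{proof}

\begin{proof}[Proof of Lemma \ref{dp}]
Put $\bar C:=(1+k)C_U$. We have $-(1+k)|U|\leq g\leq\bar C$, and $g\leq U$ wherever $U\leq0$. In particular, $g(x)\to-\infty$ as $x\to-\infty$, uniformly in $N$.

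We show by backward induction that $V_t$ is jointly continuous, nondecreasing and strictly concave in $x$, and satisfies
\begin{equation}\label{sandwich}
\alpha^{T-t}\big(\bar C-g(x)\big)\leq\bar C-V_t(e,x)\leq\bar C-g(x).
\end{equation}
This is true for $t=T$. Assume it for $t$. Then $\Gamma_t$ is jointly continuous, and \eqref{na} gives
\[
\bar C-\Gamma_t(o,x,h)\geq\alpha^{T-t+1}\big(\bar C-g(x-\alpha|h|)\big).
\]
Since $\Gamma_t(o,x,0)\geq g(x)$, we obtain \eqref{sandwich} for $t-1$. We also see that, for $|x|\leq A$, the maximization may be restricted to a compact interval depending only on $A,U,k,\alpha,T$.

By \eqref{na}, $f_t(o,\varepsilon_t)$ is not a.s.\ constant, so $\Gamma_t$ is strictly concave in $(x,h)$. Thus the maximizer is unique and $V_{t-1}$ is strictly concave in $x$. It is clearly nondecreasing, hence strictly increasing. Continuity of $V_{t-1}$ and $h_t$ follows from the maximum theorem \cite[Theorem 17.31]{ab}. The bounds on the derivatives follow from \eqref{sandwich} and concavity.

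Finally, let $\psi$ be any strategy. The $V_t$ are bounded above, and independence gives
\[
\E\big[V_t(\varepsilon^t,W_t(\psi))\big]=\E\big[\Gamma_t(\varepsilon^{t-1},W_{t-1}(\psi),\psi_t)\big]\leq\E\big[V_{t-1}(\varepsilon^{t-1},W_{t-1}(\psi))\big].
\]
So $\E[g(W_T(\psi))]\leq V_0(x_0)$, with equality if and only if $\psi_t=h_t(\varepsilon^{t-1},W_{t-1}(\psi))$ a.s.\ for all $t$. The strategy so defined is bounded, so it lies in $\Phi$. The same argument applies from any later date.
\end{proof}

\begin{lemma}\label{coerc}
In the proof of Proposition \ref{stab}, $\E D^2\geq\alpha^{T+2}\|\Delta\|^2$.
\end{lemma}

\begin{proof}
By \eqref{na}, $\E(y+hf_s(o,\varepsilon_s))^2\geq\alpha(y^2+\alpha^2h^2)$ for all real $y,h$ and all $o\in\cS_{s-1}$. The partial sums $D_s$ of $D$ therefore satisfy $\E D_s^2\geq\alpha\E D_{s-1}^2+\alpha^3\E\Delta_s^2$. Iterating this proves the claim.
\end{proof}

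\begin{lemma}\label{tail}
Let $\omega(r)=(r+\iota)^\theta$ with $\iota>0$ and $0<\theta<1$. If $X\geq0$ satisfies $\P[0<X\leq r]\leq L\omega(r)$ for all $r>0$, then
\[
\E\big[\min\{1,r/X\};X>0\big]\leq\frac{L\omega(r)}{1-\theta},\qquad r>0.
\]
\end{lemma}

\begin{proof}
The left-hand side equals $\int_0^1\P[0<X\leq r/s]\,ds$, and $\omega(r/s)\leq s^{-\theta}\omega(r)$ for $0<s\leq1$.
\end{proof}

\end{document}
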